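\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{defn}{Definition}

\begin{document}

\begin{frontmatter}

\title{The Vapnik-Chervonenkis dimension of cubes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Axis-parallel cubes in $\mathbb R^d$ are known to have Vapnik-Chervonenkis (VC)
dimension $\lfloor(3d+1)/2\rfloor$. We give a short, direct proof. The upper
bound comes from counting the components of a graph with $d$ edges, and the
lower bound from one explicit set.
\end{abstract}

\begin{keyword}
Vapnik-Chervonenkis dimension \sep cubes \sep discrete geometry
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Vapnik-Chervonenkis (VC) dimension \cite{vc} records how many points a family
of sets can label in all possible ways, and it governs the amount of data needed
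to learn a member of the family. In $\mathbb R^d$ it equals $d+1$ for Euclidean
balls \cite{dudley} and $2d$ for axis-parallel boxes \cite{wd}. For cubes, Despres
\cite{despres} found the value $\lfloor(3d+1)/2\rfloor$. His upper bound combines a
double count of extremal points with the pigeonhole principle, and his lower
bound alternates two recursive constructions, each with its own strengthened form
of shattering by unbounded boxes. G\'omez G\'omez and Kaufmann \cite{gk} questioned
a step of that recursion and gave another proof. They compute the VC dimension of
an auxiliary family of unbounded boxes containing the origin, and transfer the
result to cubes using a perturbation into general position and a map that
collapses a box to a point. For $\ell^p$ balls with $p\neq2,\infty$ the problem
appears to remain open; see \cite{bdmmw} for partial results.

The proof below uses no auxiliary family of unbounded sets, no recursion on the
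dimension, and no general position argument. Its geometric ingredients come from
the two earlier proofs. Choosing extremal points and comparing widths is the idea
of \cite{despres}, and the widest axis is singled out in \cite{gk}. Our shattered
set is a variant of the one in \cite{gk}, which puts three points in each of
several coordinate planes, and both papers use a pair of opposite points on a
last axis. We make two changes. We treat the extremal pairs as the edges of a
graph, so that the upper bound follows from a single claim about its components.
We also shatter a symmetric triple by squares of a prescribed side, so that the
lower bound follows by taking a single product.

By a \emph{cube} we mean a product $I^1\times\dotsb\times I^d$ of closed bounded
intervals of equal positive length. A set $C$ \emph{carves out} the subset
$S\cap C$ from a set $S$, and a family \emph{shatters} $S$ if its members carve
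out all the subsets of $S$.

\begin{defn}
A family $\mathcal C$ of sets has \emph{VC dimension}
\[
\sup\{|S| : S\text{ is finite and }\mathcal C\text{ shatters }S\}.
\]
\end{defn}

Theorems \ref{upper} and \ref{lower} together show that cubes in $\mathbb R^d$ have
VC dimension $\lfloor(3d+1)/2\rfloor$ for every $d\geqslant1$. We write $x^i$ for
the $i$th coordinate of a point $x$, and $|I|$ for the length of an interval $I$.

\section{Proving the upper bound on the VC dimension}

We use the fact that a graph with $d$ edges and $k$ components has at most $d+k$
vertices. This holds even with loops and parallel edges, since adding an edge
lowers the number of components by at most one.

\begin{thm}
\label{upper}
If cubes shatter a nonempty finite set $S\subset\mathbb R^d$, then
$|S|\leqslant(3d+1)/2$.
\end{thm}

\begin{proof}
Form a graph on $S$ with $d$ edges, the $i$th of which joins a point $l_i$ of
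least $i$th coordinate to a point $u_i$ of greatest $i$th coordinate. Number the
axes so that the width $w_i=u_i^i-l_i^i$ is largest for $i=1$. We claim that
\emph{every component not containing the first edge has at least two edges}.

Let $K$ be such a component, and let the cube $I^1\times\dotsb\times I^d$ carve
out $S\setminus K$. If the $j$th edge lies outside $K$, then the cube contains
$l_j$ and $u_j$, so $I^j$ contains the $j$th coordinate of every point of $S$.
Since the cube omits the points of $K$, some edge lies in $K$, say the $i$th. If
it were the only one, then $I^i$ would have to miss both $l_i^i$ and $u_i^i$,
while containing the number $l_1^i$ between them. This would give
\[
|I^i|<w_i\leqslant w_1\leqslant|I^1|,
\]
which is impossible for a cube. The claim follows.

If the graph has $k$ components, we therefore have $d\geqslant 1+2(k-1)$, and so
$|S|\leqslant d+k\leqslant d+(d+1)/2$.
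\end{proof}

\section{Proving the lower bound on the VC dimension}

The preceding proof suggests what to look for: a set whose graph consists of
paths on three vertices, together with one lone edge when $d$ is odd. Each path
will be a copy of the planar set $T=\{a,b,c\}$, where
\[
a=(-1,1),\qquad b=(1,-1),\qquad c=(2,2).
\]

\begin{lem}
\label{triple}
For each $s\geqslant3$, the squares of side $s$ that contain the origin shatter
$T$.
\end{lem}

\begin{proof}
Of the numbers $-1,0,1,2$, the interval $[-1,s-1]$ misses none, $[0,s]$ misses
only $-1$, and $[1-s,1]$ misses only $2$. With these intervals, the first
coordinate can exclude nothing, just $a$, or just $c$, and the second can exclude
nothing, just $b$, or just $c$. So any prescribed set of at most two points can
be excluded. The square $[-s,0]^2$ excludes all three.
\end{proof}

\begin{thm}
\label{lower}
Cubes shatter some set of $\lfloor(3d+1)/2\rfloor$ points in $\mathbb R^d$.
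\end{thm}

\begin{proof}
Write $\mathbb R^d$ as a product of $\lfloor d/2\rfloor$ coordinate planes and, if
$d$ is odd, one coordinate line. Let $S$ consist of a copy of $T$ in each plane
and the points $\pm3$ on the line, all other coordinates being zero. Then $S$ has
$3d/2$ points if $d$ is even and $(3d+1)/2$ points if $d$ is odd.

Let $A\subseteq S$. If $d$ is odd, carve out the part of $A$ on the line by an
interval with left endpoint $-3$ or $-2$ and right endpoint $2$ or $3$, and let
$s\geqslant4$ be its length. If $d$ is even, let $s=3$. In each plane, use Lemma
\ref{triple} to carve out the part of $A$ lying there by a square of side $s$
containing the origin. The product of the chosen sets is a cube of side $s$.
Each of them contains the origin, so a point of $S$ lies in this cube exactly
when it lies in the set chosen for its own plane or line. Hence the cube carves
out $A$.
\end{proof}

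\end{document}
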